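# The Approximation Threshold of Maximum Coverage with Group Budgets and a Density Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cost version of maximum coverage with group budget constraints (MCG), sets are bought subject to a budget for each group and an overall budget. The sets are accessed through an oracle that approximates the best ratio of coverage to cost in a group within a factor $\alpha$. Chekuri and Kumar gave a $6(\alpha+1)$-approximation in this model, and Farbstein and Levin improved the ratio to $3\alpha+2$. We show that improving by any constant on
$$\rho(\alpha)=\alpha+\frac{1}{1-e^{-1/(2\alpha)}}$$
takes exponentially many queries. This holds even for randomized algorithms and for oracles that accept element weights. With such a weighted oracle we achieve $\rho(\alpha)+\epsilon$ in deterministic polynomial time, so $\rho(\alpha)$ is the exact threshold for weighted oracles. For the original unweighted oracle and integer $\alpha$ we achieve $3\alpha+1+\epsilon$, where $3\alpha+1<\rho(\alpha)+1/2$. For an exact oracle, the best possible ratio is therefore $3.541\ldots$ with weights, and between $3.541\ldots$ and $4$ without them. The previous ratio was $5$.

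## 1 Introduction

This paper concerns covering problems whose set systems are too large to be listed. The sets may be the feasible tours of a vehicle or the feasible packings of a knapsack, and an algorithm learns about them from a subroutine that finds one good set at a time. Chekuri and Kumar [4] introduced MCG as a common abstraction of such problems. We ask how far their guarantee for its cost version can be improved.

**The Cost Version of MCG:** There is a ground set $X$ of $n$ elements, and there are nonempty *groups* $G_1,\ldots,G_\ell$ of subsets of $X$. Each set $S$ belongs to one group and has a cost $c(S)>0$. A collection $H$ is *feasible* if $c(H\cap G_i)\le B_i$ for all $i$ and $c(H)\le B$. We maximize $f(H)$, the number of elements that $H$ covers, and write OPT for the optimum. We assume $c(S)\le B_i\le B$ for $S\in G_i$, so every set is feasible on its own.

The algorithm knows $X$ and the budgets. An *unweighted $\alpha$-approximate oracle*, as in [4], receives an index $i$ and a subset $Y\subseteq X$. It returns a set $S\in G_i$, with its cost, whose *density* $|S\cap Y|/c(S)$ is at least $1/\alpha$ times the largest density in $G_i$. A *weighted* oracle receives weights $w:X\to\mathbb{Q}_{\ge0}$ and does the same for the density $w(S)/c(S)$. Approximation ratios are at least 1. In our algorithms all numbers are rational, and polynomial time means polynomial in $n$, $\ell$, $1/\epsilon$ and the bit length of these numbers.

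Chekuri and Kumar proved that a greedy algorithm achieves the ratio $6(\alpha+1)$. Farbstein and Levin [6] sharpened this to $3\alpha+2$, in our convention for $\alpha$, and showed that their analysis of that algorithm is tight. We know of no better ratio for either kind of oracle. We also know of no lower bound for arbitrary algorithms that exploits the costs. The $\frac{e}{e-1}$ hardness of maximum coverage [7] applies, and an oracle lower bound of 2 for the cardinality version is stated without proof in [4]. When the sets are listed explicitly, the case of one group has an $\frac{e}{e-1}$-approximation [9]. That algorithm guesses sets of the optimal solution, which an oracle need never reveal.

**A Lower Bound:** We show that for every $\alpha\ge1$ and $\epsilon>0$, the ratio $\rho(\alpha)-\epsilon$ requires $e^{\Omega(n)}$ queries, even to a weighted oracle (Theorem 1). No complexity assumption is needed. Note that $3\alpha+\frac12<\rho(\alpha)<3\alpha+\frac12+\frac1{24\alpha}$.

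The two terms of $\rho(\alpha)$ have separate causes. First, an oracle can offer sets that cost just over half of their group's budget. Only one of them can be bought, which turns $\alpha$ into $2\alpha$. Overlaps among many such groups raise the loss to $1/(1-e^{-1/(2\alpha)})$. Second, one further group can offer sets that each use the whole overall budget. The algorithm must then choose between this group and all the others, while the optimum uses a slightly cheaper set and takes both.

**Algorithms:** With a weighted oracle we obtain the ratio $\rho(\alpha)+\epsilon$ (Theorem 2). The proofs also give the exact thresholds for weighted oracles when there is only one group and when there is no overall budget. They determine the integrality gap of the natural linear program as well.

With an unweighted oracle and integer $\alpha$ we obtain $3\alpha+1+\epsilon$ by local search (Theorem 3). For unweighted oracles we do not close the remaining gap, and this algorithm's analysis needs $\alpha$ to be an integer.

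We use several known ideas. The lower bound combines a product set system of the kind used by Feige [7] with hidden random sets, as in the query lower bounds of Mirrokni, Schapira and Vondrák [10]. The weighted algorithm uses approximate separation [3, 8], pipage rounding [1], and the device of setting aside the costliest unit of a fractional solution, from Shmoys and Tardos [11]. Lemma 4 extends the Greedy+Max analysis of Avdiukhin, Yaroslavtsev and Zhou [2] from an integral optimum to a fractional one. For a comparison of plain greedy with the fractional optimum, see [5].

## 2 Lower Bound for MCG

We build an instance in which every group consists of *visible* sets and one random *hidden* set. The hidden sets together form a good solution, but the oracle is almost never forced to return one.

### 2.1 The Instance

Fix $\eta\in(0,1/4)$ and an integer $m\ge2$. Let $q=\lfloor2\alpha(1-\eta)m\rfloor$ and $M=\lceil2\alpha\rceil$. These are constants, and an integer $K$ tends to infinity. Put
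$$t=K\big(q^m-(q-1)^m\big),\qquad h=\frac{\eta t}{2m+1}.$$
The ground set is the disjoint union of $X_1=[q]^m\times[K]$ and a set $X_0$ made of $M$ disjoint *blocks* of size $t$. Both $t$ and $h$ are $\Theta(n)$, and we assume $h\ge2$. The overall budget is $B=2m/\eta$. There are $m+1$ groups.

- For $1\le i\le m$, group $G_i$ has budget $2-\eta$. Its visible sets are the $q$ *slices* $\{u\in X_1:u_i=j\}$, $j\in[q]$, each of cost 1, and all singletons of $X$, each of cost $1/h$. Its hidden set $O_i$ costs $2-\eta$.
- Group $G_0$ has budget $B$. Its visible sets are the $M$ blocks, each of cost $B$, and all singletons of $X$, each of cost $B/h$. Its hidden set $O_0$ costs $(1-\eta)B$.

Each element of $X_1$ is placed in one of $O_1,\ldots,O_m$, chosen uniformly. Each element of $X_0$ is placed in $O_0$ with probability $\alpha(1-2\eta)/M$. All these choices are independent.

The hidden sets cost at most $2m+(1-\eta)B=B$ in total, so they form a feasible solution. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$,
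$$\mathrm{OPT}\ge|X_1|+\alpha(1-3\eta)t.\tag{1}$$

### 2.2 Analysis

**Lemma 1.** *A feasible collection of visible sets covers at most $(1+\eta)t$ elements.*

*Proof.* A collection that contains a block can contain nothing else, so it covers $t$ elements. Any other collection has at most one slice from each group. These slices cover at most $(1-(1-1/q)^m)|X_1|=t$ elements. The group budgets allow at most $2mh+h=\eta t$ singletons. □

**Lemma 2.** *Fix a group $G_i$ and weights $w\neq0$, and let $d$ be the largest density of a visible set in $G_i$. With probability at least $1-e^{-2\eta^2h^2/n}$, the density of $O_i$ is less than $\alpha d$.*

*Proof.* Let $\mu$ be the largest weight. The quantity $w(O_i)$ is a sum of at most $n$ independent variables with values in $[0,\mu]$. By Hoeffding's inequality, $w(O_i)<\mathbf{E}[w(O_i)]+\eta h\mu$ with the stated probability. Suppose that this holds.

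If $i\ge1$, the slices give $d\ge w(X_1)/q$ and the singletons give $d\ge h\mu$. Hence
$$w(O_i)<(q/m+\eta)d\le\alpha(2-\eta)d=\alpha d\,c(O_i).$$
If $i=0$, then $Bd\ge w(X_0)/M$ and $Bd\ge h\mu$. Hence
$$w(O_0)<(\alpha(1-2\eta)+\eta)Bd\le\alpha(1-\eta)Bd=\alpha d\,c(O_0).\qquad\square$$

**Theorem 1.** *For all $\alpha\ge1$ and $\epsilon\in(0,1)$ there is a $\gamma>0$ such that the following holds for infinitely many $n$. For every randomized algorithm that makes at most $e^{\gamma n}$ queries, there is an instance on $n$ elements with a weighted $\alpha$-approximate oracle on which the algorithm finds a feasible solution of value at least $\mathrm{OPT}/(\rho(\alpha)-\epsilon)$ with probability at most $e^{-\gamma n}$.*

*Proof.* The oracle returns the densest visible set of the group, with ties broken in a fixed order. It returns the hidden set instead only if that set is more than $\alpha$ times as dense. This is a valid $\alpha$-approximate oracle.

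Fix the random bits of the algorithm, and consider its run on the instance that has only the visible sets. The queries and output of this *reference run* do not depend on the hidden sets. By Lemma 2 and a union bound, the actual run differs from it with probability at most $e^{\gamma n}e^{-\Omega(n)}$.

The output of the reference run might name a set that is not visible. The first such set is fixed, so it equals the hidden set of its group with probability $e^{-\Omega(n)}$. If it does not, the output is invalid.

Take $\gamma$ small and $K$ large. Then, except with probability $e^{-\gamma n}$, inequality (1) holds and the output is either invalid or a feasible collection of visible sets. In the latter case Lemma 1 shows that its ratio is at least
$$\frac1{1+\eta}\left(\frac1{1-(1-1/q)^m}+\alpha(1-3\eta)\right).$$
This exceeds $\rho(\alpha)-\epsilon$ if $\eta$ is small and $m$ is large. Averaging over the random bits shows that some fixed choice of hidden sets has the required property. □

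The theorem also applies to unweighted oracles, since their queries are weighted queries with weights 0 and 1.

## 3 Algorithms for MCG

Throughout this section $0<\epsilon<1$, and ALG denotes the value of the best feasible solution that the algorithm encounters. Values are integers, so a bound $\mathrm{OPT}\le r\cdot\mathrm{ALG}+\epsilon$ implies the ratio $r+\epsilon$.

### 3.1 Weighted Oracles

Let $\mathcal P$ consist of the nonnegative vectors $x$, indexed by sets, that satisfy $\sum_{S\in G_i}c(S)x_S\le B_i$ for all $i$ and $c\cdot x\le B$. Define
$$x(u)=\sum_{S\ni u}x_S,\qquad\Phi(x)=\sum_{u\in X}\min\{1,\alpha x(u)\}.$$
We first find a point of $\mathcal P$ at which $\Phi$ is large, and then round it.

**Lemma 3.** *With a weighted $\alpha$-approximate oracle we can find, in polynomial time, an $x\in\mathcal P$ with $\Phi(x)\ge\mathrm{OPT}-\epsilon$.*

*Proof.* Maximizing $\Phi$ over $\mathcal P$ is a linear program. Its dual minimizes $\sum_u\beta_u+\lambda B+\sum_i\mu_iB_i$ over nonnegative variables, subject to
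$$\beta_u+w_u\ge1\quad(u\in X),\qquad\alpha w(S)\le(\lambda+\mu_i)c(S)\quad(S\in G_i).$$
For each $k=1,\ldots,n$, add the constraint that the objective is at most $k-\epsilon$, and run the ellipsoid method. Test the constraints for sets last, and only on the $\ell$ sets that the oracle returns for $w$.

If a point passes all the tests, then $w(S)\le(\lambda+\mu_i)c(S)$ for every $i$ and every $S\in G_i$. Summing $\beta_u+w_u\ge1$ over the elements covered by an optimal solution then gives $\mathrm{OPT}\le k-\epsilon$.

So for $k=\mathrm{OPT}$ no point passes, and the method produces an infeasible system of polynomially many constraints. By duality, the primal program restricted to the sets returned in all the runs has value at least $\mathrm{OPT}-\epsilon$. We solve this restricted program. □

A nonnegative vector of total mass at least 1 can be split into a *head* $\pi$ and a *tail*. The head is obtained by taking mass from the sets in nonincreasing order of cost until exactly one unit has been taken. The tail is what remains. We view $\pi$ as a probability distribution.

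The main step rounds one group, losing a factor 2 in coverage and nothing in cost. A *$b$-bundle* is one of the following:

- a collection of cost at most $b$, whose *coverage vector* $p\in[0,1]^X$ is the indicator of its union;
- one set $S$ with $c(S)>b$, taken to the *extent* $a=b/c(S)$, whose coverage vector is $p=a\mathbf 1_S$.

**Lemma 4.** *Let $x\ge0$ be given explicitly, let $b=c\cdot x>0$, and let $w\ge0$. In polynomial time we can find a $b$-bundle of sets from the support of $x$ whose coverage vector satisfies*
$$w\cdot p\ge\frac12\sum_uw_u\min\{1,x(u)\}.$$

*Proof.* Scale the costs so that $b=1$, and let $L=\sum_uw_u\min\{1,x(u)\}$. Call $S$ *oversize* if $c(S)>1$. Put
$$\theta_S=\min\{1,1/c(S)\},\qquad\tilde c(S)=\min\{1,c(S)\},\qquad\tilde x_S=x_S/\theta_S.$$
Since $\tilde c\cdot\tilde x=1$, the vector $\tilde x$ has mass at least 1, and its oversize sets have mass at most 1. Split $\tilde x$ into its head $\pi$ and tail $x'$. The tail contains no oversize set.

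Let $y$ be the least value of $\tilde c$ on the head. Every set of the tail costs at most $y$. On the head, $r(S)=1-\tilde c(S)$ lies in $[0,1-y]$, and
$$T:=c\cdot x'=\mathbf E_\pi[r(S)].$$

Start with $A_0=\emptyset$. While $c(A_k)\le1-y$ and some set of the tail is unused, form $A_{k+1}$ by adding the unused tail set with the largest ratio of newly covered weight to cost. Let $A_J$ be the last collection. Write $z_k$, $U_k$ and $g_k$ for the cost, union and covered weight of $A_k$. Note that $z_J\le1$.

Our candidates are all the $A_k$, all collections $A_k\cup\{S\}$ of cost at most 1 with $S$ in the head, and all oversize sets $S$ at extent $\theta_S$. Each is a 1-bundle. We return the one with the largest value $V=w\cdot p$. In particular, $g_k\le V$ for all $k$, and $\theta_Sw(S)\le V$ for all $S$ in the head.

For every $k$,
$$L\le g_k+\sum_Sx_S\,w(S\setminus U_k)=g_k+\mathbf E_\pi[\theta_Sw(S\setminus U_k)]+\sum_Sx'_S\,w(S\setminus U_k).\tag{2}$$
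If $A_J$ contains every set of the tail, then (2) with $k=J$ gives $L\le2V$. So assume $z_J>1-y$.

For $k<J$ let $Q_k=\Pr_\pi[r(S)>z_k]$. If $r(S)>z_k$, then $S$ is not oversize and $A_k\cup\{S\}$ is a candidate, so $w(S\setminus U_k)\le V-g_k$. The expectation in (2) is therefore at most $V-Q_kg_k$. Bounding the last sum by the greedy choice, and using $g_k\le V$, we get
$$L\le2V-Q_kV+T\,\frac{g_{k+1}-g_k}{z_{k+1}-z_k}.$$
Multiply by $z_{k+1}-z_k$ and sum over $k<J$. Because $r(S)<z_J$ on the head,
$$\sum_{k<J}Q_k(z_{k+1}-z_k)\ge\int_0^{z_J}\Pr_\pi[r(S)>z]\,dz=T.$$
It follows that $(L-2V)z_J\le-TV+Tg_J\le0$. □

**Lemma 5.** *Let $x\in\mathcal P$ be given explicitly and be supported on sets of cost at most $y$. In polynomial time we can find a collection $H$ that respects all group budgets, with $c(H)\le c\cdot x+y$ and $f(H)\ge(1-e^{-1/(2\alpha)})\Phi(x)$.*

*Proof.* Let $x^i$ be the restriction of $x$ to $G_i$, and let $b_i=c\cdot x^i\le B_i$. For $p_1,\ldots,p_\ell\in[0,1]^X$ define
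$$F=\sum_u\Big(1-\prod_i(1-p_i(u))\Big).$$
Start with $p_i(u)=\frac12\min\{1,x^i(u)\}$. Then $\sum_ip_i(u)\ge\frac1{2\alpha}\min\{1,\alpha x(u)\}$. The inequality $1-s\le e^{-s}$ and the concavity of $1-e^{-s}$ give $F\ge(1-e^{-1/(2\alpha)})\Phi(x)$.

Process the groups with $b_i>0$ one at a time. The function $F$ is affine in $p_i$, with coefficients $w_u=\prod_{j\ne i}(1-p_j(u))\ge0$. Apply Lemma 4 to $x^i$ and $w$, and replace $p_i$ by the coverage vector of the resulting $b_i$-bundle. This does not decrease $F$.

Each group now holds either a collection of cost at most $b_i$ or a single set $S_i$ at some extent $a_i$. If we charge $a_ic(S_i)$ for the latter, the total charge is at most $c\cdot x$.

Suppose that two extents $a_i$ and $a_j$ are fractional. Moving them in the direction $(1/c(S_i),-1/c(S_j))$ preserves the charge. The function $F$ is convex in this direction, since it is affine in each extent and its mixed derivative is nonpositive. So we can move one way or the other, without decreasing $F$, until one extent is 0 or 1.

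Repeat this until at most one extent is fractional, and raise that one to 1 at an extra cost of at most $y$. Now $F=f(H)$ for the chosen collection $H$. Each group holds at most one set or a collection of cost at most $b_i$, so its budget is respected. □

**Theorem 2.** *With a weighted $\alpha$-approximate oracle, the cost version of MCG has a deterministic polynomial time $(\rho(\alpha)+\epsilon)$-approximation algorithm.*

*Proof.* Take $x$ from Lemma 3. Each set $S$ in its support is a feasible solution, so $|S|\le\mathrm{ALG}$. If $x$ has mass at most 1, then $\Phi(x)\le\alpha\sum_Sx_S|S|\le\alpha\,\mathrm{ALG}$ and we are done.

Otherwise split $x$ into its head $\pi$ and tail $x'$, and let $y$ be the least cost in the head. The sets of the tail cost at most $y$, and $c\cdot x'\le B-y$. Lemma 5 applied to $x'$ therefore returns a feasible solution. Hence
$$\mathrm{OPT}-\epsilon\le\Phi(x)\le\alpha\sum_S\pi_S|S|+\Phi(x')\le\rho(\alpha)\,\mathrm{ALG}.\qquad\square$$

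**Corollary 1.** *With a weighted $\alpha$-approximate oracle, the threshold in the sense of Theorems 1 and 2 is $1/(1-e^{-1/(2\alpha)})$ if $B=\sum_iB_i$, and it is $2\alpha$ if there is only one group.*

*Proof.* In the first case, Lemmas 3 and 5 give the algorithm. For the lower bound, delete $G_0$ and $X_0$ from the instance of Section 2 and set $B=m(2-\eta)$.

For one group, apply Lemma 4 with unit weights to the point from Lemma 3. The sets of the bundle form a feasible solution and cover at least $\Phi(x)/(2\alpha)$ elements.

For the lower bound, let the budget be $2-\eta$ and let $X$ consist of $M=\lceil4\alpha\rceil$ blocks of size $t$. Blocks cost 1 and singletons cost $1/h$, where $h=\eta t/2$. The hidden set costs $2-\eta$ and contains each element independently with probability $2\alpha(1-\eta)/M$. Visible solutions cover at most $(1+\eta)t$ elements, while the size of the hidden set is concentrated around $2\alpha(1-\eta)t$. As in Lemma 2, for a fixed query its weight is below $(2\alpha(1-\eta)+\eta)d\le\alpha(2-\eta)d$ except with probability $e^{-\Omega(n)}$. The proof of Theorem 1 now applies. □

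**Corollary 2.** *The natural relaxation $\max\{\sum_u\min\{1,x(u)\}:x\in\mathcal P\}$ has integrality gap exactly $\rho(1)=3.541\ldots$.*

*Proof.* The rounding in Theorem 2, with $\alpha=1$, gives the upper bound. For the lower bound, take the visible sets of Section 2 with $\alpha=1$. Give each slice the value $1/m$ and each block the value $(1-\eta)/M$. This point lies in $\mathcal P$ and has objective value $|X_1|+(1-\eta)t$. Apply Lemma 1, and let $m\to\infty$ and then $\eta\to0$. □

### 3.2 Unweighted Oracles

We now assume that the oracle is unweighted and that $\alpha$ is an integer. We put a price $\lambda$ on each unit of cost and improve one group at a time. Write $f_Y(Z)$ for the number of elements of $Y$ covered by $Z$.

**Lemma 6.** *Let $Y\subseteq X$, $0<b\le B_i$ and $\lambda\ge0$, and let $D$ be an integer with $\alpha\lambda b<D\le n$. There is a polynomial time procedure that either fails or returns $Z\subseteq G_i$ with*
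$$c(Z)\le B_i,\qquad f_Y(Z)\ge\lambda c(Z),\qquad2f_Y(Z)-\lambda c(Z)\ge D/\alpha-\lambda b.$$
*It does not fail if some $O\subseteq G_i$ has $c(O)\le b$ and $f_Y(O)\ge D$.*

*Proof.* Rescale the costs and the price so that $b=1$. Let $\tau_2=\max\{\lambda,D/(2\alpha)\}$ and $\tau_1=D/\alpha-\tau_2$, so that $0<\tau_1\le\tau_2$. Call $Z$ *good* if it is a single set or has cost at most 1, and in addition
$$f_Y(Z)\ge\tau_1\quad\text{and}\quad f_Y(Z)\ge\tau_2\,c(Z).$$
A good $Z$ clearly has the first two required properties. It also has the third, because
$$2f_Y(Z)-\lambda c(Z)\ge(2-\lambda/\tau_2)\tau_1=D/\alpha-\lambda$$
for either value of $\tau_2$.

Let $k_j=\lceil\tau_j\rceil-1$ for $j=1,2$. Then $\alpha(k_1+k_2)<D$. Both sides are integers, so
$$D/\alpha\ge k_1+k_2+1/\alpha.\tag{3}$$
Put $d_t=(D-t)/\alpha$, and note that $d_t\ge\tau_2$ for $t\le k_1$.

A *$t$-list* is a sequence of pairs $(S,P)$ with $S\in G_i$. Its *pieces* $P\subseteq S\cap Y$ are disjoint and have total size at least $t$, and every pair satisfies
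$$|P|\ge d_t\,c(S)\quad\text{and}\quad d_t(1-c(S))\ge k_1.\tag{4}$$
The empty sequence is a 0-list. Stage $t$, for $t=0,\ldots,k_1$, starts with an *old* $t$-list. It either stops the procedure or builds a *new* list whose pairs satisfy (4) for both $t$ and $t+1$.

While the new pieces have total size at most $t$, do the following. Write down the elements of the new pieces and then those of the old pieces, piece by piece and in a fixed order. Let $R$ consist of the first $t$ entries. Query the oracle on $Y\setminus R$, obtain $S$, and put $P=S\cap(Y\setminus R)$. Fail if $|P|<d_tc(S)$. This cannot happen if $O$ exists, since $O$ covers at least $D-t$ elements of $Y\setminus R$ at cost at most 1.

The entries of $R$ are distinct. Indeed, each new piece avoids the earlier new pieces and the initial segment of old elements that was in use at its query, and that segment only gets shorter during the stage.

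Let $(S_1,P_1),\ldots,(S_r,P_r)$ be the pairs that contribute entries to $R$, in order. Then $P_1,\ldots,P_{r-1}$ are disjoint subsets of $R$. There are three cases.

1. Suppose $c(S)>1$. Then $|P|\ge\tau_2c(S)\ge\tau_1$, so $\{S\}$ is good and we return it.

2. Suppose $c(S)\le1<c(S)+\sum_{j\le r}c(S_j)$. Take the largest $j\ge0$ for which $\sigma=c(S)+c(S_1)+\cdots+c(S_j)\le1$. Then $j<r$, and $Z=\{S,S_1,\ldots,S_j\}$ satisfies
$$f_Y(Z)\ge d_t\sigma>d_t(1-c(S_{j+1}))\ge k_1.$$
Thus $f_Y(Z)\ge k_1+1\ge\tau_1$ and $f_Y(Z)\ge\tau_2c(Z)$. We return $Z$.

3. Otherwise $Z=\{S,S_1,\ldots,S_r\}$ has cost at most 1, and $f_Y(Z)\ge t+|P|$. If $t+|P|\ge\tau_2$, then $Z$ is good and we return it. If not, then $|P|\le k_2-t$, and (3) gives
$$d_t(1-c(S))\ge d_t-|P|\ge D/\alpha-k_2\ge k_1+1/\alpha.$$
Since $d_{t+1}=d_t-1/\alpha$, the pair $(S,P)$ satisfies (4) for both $t$ and $t+1$. We append it to the new list.

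Pieces are nonempty, so after at most $t+1$ queries the procedure has stopped or the new list is a $(t+1)$-list.

Suppose that stage $k_1$ is completed. Its last query fell under case 3, and all the earlier new pairs contributed to $R$. So the sets of the new list have total cost at most 1. They cover at least $k_1+1\ge\tau_1$ elements of $Y$, at density at least $d_{k_1}\ge\tau_2$. They are therefore good, and we return them. □

Scale the costs so that $B=1$. Let $N=\lceil\alpha(2\ell+1)/\epsilon\rceil$ and $\delta=1/N$. For each group the algorithm keeps a collection $Z_i\subseteq G_i$ and a set $W_i$ of elements covered by $Z_i$. The sets $W_i$ are disjoint. Let $Y_i=X\setminus\bigcup_{j\ne i}W_j$, and define the *score* of group $i$ as
$$s_i=2|W_i|-\lambda c(Z_i).$$

To search for a move, run Lemma 6 on $G_i$ and $Y_i$ for every $i$, every positive multiple $b\le B_i$ of $B_i/(2nN)$, and every admissible $D$. A returned collection $Z$ gives a *move* $(i,Z)$ if $2f_{Y_i}(Z)-\lambda c(Z)\ge s_i+\delta$.

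> Algorithm **FallingPrice**
>
> 1. Set all $Z_i$ and $W_i$ to $\emptyset$.
> 2. For $\lambda=2n,\,2n-\delta,\,\ldots,\,0$, repeat the following while the search finds a move $(i,Z)$:
>    - If $c(Z)+\sum_{j\ne i}c(Z_j)>1$, record the solution $Z$ and go to step 3.
>    - Otherwise set $Z_i\leftarrow Z$, let $W_i$ be the part of $Y_i$ covered by $Z$, and record the solution $\bigcup_jZ_j$.
> 3. Output the best recorded solution, or $\emptyset$ if there is none.

All recorded solutions are feasible. A *phase* is the work done at one value of $\lambda$, and it is *complete* if it ends with no move available. Let $W=\bigcup_iW_i$ and $z=\sum_ic(Z_i)$, and define
$$\Psi=\lambda+\sum_is_i=2|W|+\lambda(1-z).$$

**Lemma 7.** *At the end of a complete phase, $\mathrm{OPT}\le\mathrm{ALG}+\alpha(\Psi+2\ell\delta)$.*

*Proof.* Scores start at 0 and never decrease. Let $H_i^*$ be the part of an optimal solution that lies in $G_i$, and let $D_i=f_{Y_i}(H_i^*)$. The search tries some $b\ge c(H_i^*)$ with $\lambda b\le\lambda c(H_i^*)+\delta$.

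If $D_i>\alpha\lambda b$, then Lemma 6 and the absence of a move give $s_i+\delta\ge D_i/\alpha-\lambda b$. Otherwise the same inequality follows from $s_i\ge0$. Thus
$$D_i\le\alpha\big(s_i+\lambda c(H_i^*)+2\delta\big).$$
Sum over $i$, and use $\mathrm{OPT}\le|W|+\sum_iD_i$ and $|W|\le\mathrm{ALG}$. □

**Theorem 3.** *Let $\alpha$ be a positive integer. With an unweighted $\alpha$-approximate oracle,* **FallingPrice** *is a deterministic polynomial time $(3\alpha+1+\epsilon)$-approximation algorithm for the cost version of MCG.*

*Proof.* We always have $0\le\Psi\le4n$, and each executed move raises $\Psi$ by at least $\delta$. So each of the at most $2nN+1$ phases executes at most $4nN$ moves, and the running time is polynomial.

The first phase is complete. Indeed, a move would leave the total score positive, which at $\lambda=2n$ forces $z<1$.

Apply Lemma 7 to the last complete phase. Afterwards the price falls at most once, which lowers $\Psi$ by at most $\delta$. The final state therefore satisfies
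$$\mathrm{OPT}\le\mathrm{ALG}+\alpha\Psi+\epsilon.$$

If all phases are complete, the final price is 0 and $\Psi\le2\,\mathrm{ALG}$. Otherwise the algorithm stopped at a move $(i,Z)$ with $c(Z)>1-z$. By Lemma 6,
$$\lambda(1-z)\le\lambda c(Z)\le f(Z)\le\mathrm{ALG},$$
and so $\Psi\le3\,\mathrm{ALG}$. In both cases $\mathrm{OPT}\le(3\alpha+1)\mathrm{ALG}+\epsilon$. □
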